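# Logistic regression for spatial Gibbs point processes out of equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for a Gibbs point process treats the data as a draw from the equilibrium of a birth-and-death process, although the time needed to reach equilibrium can be exponential in the side of the window. We show that logistic regression with Poisson dummy points does not need equilibrium. We consider identifiable, locally stable, log-linear models of finite range in a window of volume $n$. The data are one snapshot of an unknown reversible dynamics whose death rates are bounded above and below. Under a bound on the initial density and a local moment bound, but no mixing condition, the ages at which the confidence ellipsoids miss their nominal level by a fixed amount have total length $O(n)$, and the last of them is $O(n^{3/2})$. For attractive birth-and-death dynamics with bounded covariates and a monotone initial density, the total length is $O(n^{1/2})$. Inhomogeneous planar examples show that all three exponents are sharp. The examples for the first two use non-local moves and apply to every estimator. In a further example the error of maximum likelihood decreases at best logarithmically with the age.

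*Keywords:* Barker dynamics, confidence regions, entropy production, Georgii–Nguyen–Zessin formula, metastability, minimax rate.

## 1 Introduction

Gibbs point processes are standard models for patterns of interacting points. A common justification is dynamical: a Gibbs distribution is the equilibrium of a population whose birth and death rates depend on neighbouring individuals (Preston, 1977). The parameters can be estimated by maximum likelihood, by maximum pseudolikelihood (Besag, 1977), or by the logistic regression of Baddeley, Coeurjolly, Rubak and Waagepetersen (2013), cited below as BCRW. The asymptotic theory of these methods assumes that the data follow the equilibrium law.

When the interaction is strong, that assumption is hard to defend. A population can remember its initial state for a time exponential in the side of the window. Simulation studies and parametric bootstraps have the same difficulty, since they rely on Markov chains that may not have converged.

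An observation of BCRW suggests a way forward. Averaged over the dummy points, their score is, up to sign, the generator of Barker dynamics applied to the sufficient statistic. It is thus a time-invariance estimating function in the sense of Baddeley (2000). Out of equilibrium, its mean is the *speed* at which the expected sufficient statistic changes. The mean of the likelihood score is the *distance* which that expectation has still to travel. The speed can be negligible long before the distance is.

In this paper we study how old a p-dimensional Gibbs model's dynamics must be before logistic regression on a single snapshot can be trusted. Under the conditions of Section 2 we obtain the following orders for a window of volume $n$. An age is called bad if the normal approximation for the studentized estimate is off by more than a fixed amount.

| Dynamics | Error at a uniform age in $[0,T]$ | Total length of bad ages | Last bad age |
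|---|---|---|---|
| Reversible (Theorem 4.1) | $n^{-1/2}+T^{-1/2}$ | $n$ | $n^{3/2}$ |
| Attractive, monotone start (Theorem 4.3) | $n^{-1/2}+T^{-1}$ | $n^{1/2}$ | $n$ |

Thus the effective sample size at a typical age is the smaller of the volume and the age. Up to logarithms, no estimator improves on the first row over the class of dynamics considered, which includes non-local moves. Maximum likelihood, in contrast, can have an error of at least order $1/\log^2T$, even under the conditions of the second row. Logistic regression was introduced as a cheap alternative to the likelihood, but out of equilibrium it can be far more accurate.

Section 2 fixes the models and the dynamics. Section 3 describes the estimate and earlier work, Section 4 states the main results, and Section 5 introduces the models behind the lower bounds. The appendices contain the proofs.

## 2 Background and notation

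The window $W\subset\mathbb R^d$ is a union of $n$ unit lattice cells, and it is observed in full. Points may carry marks, in which case $\mathrm du$ is the product of Lebesgue measure and a probability measure on the marks. We write $\#x$ for the number of points of a configuration $x$, and $\nabla_uF(x)=F(x\cup u)-F(x)$.

Limits are taken as $n\to\infty$. The dimensions $d,p$, the range $R$, the dummy intensity $\rho$ and a constant $\kappa\ge1$ are fixed. Everything else, including the true parameter $\theta\in\mathbb R^p$, may depend on $n$. Positive constants $c,C$ do not depend on $n$.

### 2.1 Gibbs point processes

Let $q_\vartheta$ be an unnormalized hereditary density with respect to the unit Poisson process on $W$, with $q_\vartheta(\emptyset)=1$ and conditional intensity
$$\lambda_\vartheta(u,x)=q_\vartheta(x\cup u)/q_\vartheta(x)=H(u,x)e^{\vartheta^\top t(u,x)}.$$
Only feasible configurations, those with $q_\vartheta(x)>0$, are considered, and $t=0$ where $H=0$. We drop the subscript when $\vartheta=\theta$ and denote the corresponding Gibbs law by $\pi$. We assume the following.

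**(M1)** $H(u,x)$ and $t(u,x)$ depend on $x$ only through $x\cap B(u,R)$. Moreover $H\in\{0\}\cup[1/\kappa,\kappa]$, $|\theta|\le\kappa$ and $|t(u,x)|\le\kappa\{1+\#(x\cap B(u,R))\}$.

**(M2)** $\lambda_\vartheta\le\kappa$ whenever $|\vartheta-\theta|\le1/\kappa$.

**(M3)** There are disjoint cubes $B_j\subset W$ with sides in $[1,\kappa]$ such that
$$\sum_j\mathrm E_{B_j}\int_{B_j}(tt^\top\lambda^2)(u,X)\,\mathrm du\ \ge\ (n/\kappa)I_p,$$
where $\mathrm E_B$ refers to $\pi$ conditioned to have no points outside $B$.

Condition (M2) gives $\lambda e^{|t|/\kappa}\le\kappa$, so $|t|^j\lambda$ is bounded for every $j$. For a fixed translation invariant model on growing cubes, (M3) follows from the identifiability condition (C.1) of BCRW by taking $B_j$ of side $2R+1$. The conditions cover the Strauss and multiscale Strauss models with negative interaction parameters, Geyer's saturation model and the area-interaction model, at every activity.

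### 2.2 Birth-and-death dynamics

Let $(X_s)_{s\ge0}$ be the jump process with generator
$$\begin{aligned}\mathcal LF(x)={}&\int_W(\lambda\delta)(u,x)\nabla_uF(x)\,\mathrm du-\sum_{u\in x}\delta(u,x\setminus u)\nabla_uF(x\setminus u)\\&+\int\{F(x')-F(x)\}\,k(x,\mathrm dx').\end{aligned}$$
Here $\delta$ is the death rate and $\lambda\delta$ the birth rate. Barker dynamics has $\delta=b/(\lambda+b)$ for a constant $b>0$. The kernel $k$ describes any further moves. We assume the following.

**(D1)** $1/\kappa\le\delta\le\kappa$. The measure $\pi(\mathrm dx)k(x,\mathrm dx')$ is symmetric, and the total rate of $k$ is bounded for each $n$.

**(D2)** $X_0$ has a density $f_0\le e^{\kappa n}$ with respect to $\pi$.

**(D3)** $\mathrm E\exp\{\#(X_s\cap Q)\}\le\kappa$ for all cells $Q$ and all $s\ge0$.

By (D1) the process does not explode, and its semigroup $P_s$ is symmetric on $L^2(\pi)$. The empty initial state satisfies (D2), and (D3) is automatic in models with a hard core. When $k=0$, Corollary 4.2 removes both conditions.

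The data are a single snapshot $X=X_\tau$. The statistician knows $H$ and $t$, but need not know the age $\tau$, the initial state, $\delta$ or $k$.

## 3 Logistic regression for a snapshot

### 3.1 Estimating function

Let $D$ be an independent Poisson process of intensity $\rho$ on $W$. Let $Y$ be the pattern $X\cup D$, with each point labelled as data or dummy. For a labelled point $y$ at $u$, put
$$h_\vartheta(y,Y)=t(u,X)\Big\{\mathbf 1(y\text{ is labelled data})-\frac{\lambda_\vartheta(u,X)}{\lambda_\vartheta(u,X)+\rho}\Big\}.$$
The score of BCRW is $U(Y;\vartheta)=\sum_{y\in Y}h_\vartheta(y,Y\setminus y)$. It is the gradient of a concave function, whose maximizer is $\hat\theta$. The empirical sensitivity is
$$S(\vartheta)=-\frac1n\frac{\partial U}{\partial\vartheta^\top}=\frac1n\sum_{u\in X\cup D}\frac{\rho\lambda_\vartheta\,tt^\top}{(\lambda_\vartheta+\rho)^2}(u,X\setminus u).$$
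Let $\hat G$ be the symmetric part of the leave-one-out matrix
$$\frac1n\sum_{y\in Y}h_{\hat\theta}(y,Y\setminus y)\{U(Y;\hat\theta)-U(Y\setminus y;\hat\theta)\}^\top,\tag{3.1}$$
and define
$$\hat\Sigma=S(\hat\theta)^{-1}\hat G\,S(\hat\theta)^{-1},\qquad \zeta=\sqrt n\,\hat\Sigma^{-1/2}(\hat\theta-\theta).$$
We set $\zeta=0$ when it is undefined, and regard a non-existent estimate as having infinite error.

### 3.2 Relation to existing work

*Equilibrium theory.* Central limit theorems without mixing go back to Jensen and Künsch (1994) and Comets and Janžura (1998). Further developments include Coeurjolly and Rubak (2013), BCRW, Ba and Coeurjolly (2023) and Deb (2025). They rest on exact conditional centring, which fails for a snapshot. Appendix A adapts the Stein argument of this literature.

*Entropy production.* The use of free energy to control a reversible system without any mixing estimate is due to Holley (1971) and Guo, Papanicolaou and Varadhan (1988). Jahnel et al. (2025) treat continuum birth-and-death dynamics. Balasubramanian et al. (2022) and Liu et al. (2024) apply the idea to algorithms stopped at a random time. Our time-averaged bound is an instance of it. For prescribed ages we combine it with the analyticity theorem of Liskevich and Perelmuter (1995).

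*Estimation without equilibrium.* Møller and Sørensen (1994) and Bresler, Gamarnik and Shah (2018) observe the process over time. The closest work is Jayakumar et al. (2024). They show that conditional likelihood learns a discrete model from many independent samples of a metastable state, and they note that maximum likelihood can fail there. We have one sample from a growing system, and we obtain its limit distribution, the required age and matching lower bounds.

### 3.3 Departure from the GNZ formula

For a test function $h$, the innovation is
$$I(h)=\sum_{u\in X}h(u,X\setminus u)-\int_Wh(u,X)\lambda(u,X)\,\mathrm du.$$
The Georgii–Nguyen–Zessin (GNZ) formula states that $\mathrm EI(h)=0$ when $X\sim\pi$. For a general $X$ we measure its failure by
$$\Delta=\sup\{|\mathrm EI(h)|:\ |h|\le1+|t|\}.$$

**Proposition 3.1.** *Assume (M1)–(M3). Let $X$ be any feasible point process satisfying the moment bound in (D3).*

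*(i) If $\Delta=o(n)$, then $\hat\theta-\theta=O_P(n^{-1/2}+\Delta/n)$ and $\hat\Sigma=O_P(1)$.*

*(ii) If $\Delta=o(\sqrt n)$, then $\zeta\xrightarrow{d}\mathcal N(0,I_p)$.*

*(iii) Suppose that $H>0$ and that $\lambda_\vartheta(u,x)\le\kappa\lambda_\vartheta(u,x\cup v)$ for $|\vartheta-\theta|\le1/\kappa$. Then (ii) also holds with the covariance estimate of BCRW, Theorem 4.3(i), in place of $\hat\Sigma$.*

The extra condition in (iii) holds for the four models named in Section 2.1. For them, the results below apply to the confidence ellipsoids of BCRW without change.

## 4 Theoretical results

Let $\mathcal T_\varepsilon$ be the set of ages $s\ge0$ such that, for $X=X_s$,
$$\sup_{A\subset\mathbb R^p\text{ convex}}\big|\mathrm P(\zeta\in A)-\mathcal N(0,I_p)(A)\big|>\varepsilon.$$
At every other age, all the confidence ellipsoids have coverage within $\varepsilon$ of their nominal level. A uniform age is always taken independent of the process.

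**Theorem 4.1.** *Assume (M1)–(M3) and (D1)–(D3).*

*(i) For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon,d,p,R,\rho,\kappa$, such that for $n\ge C_\varepsilon$*
$$|\mathcal T_\varepsilon|\le C_\varepsilon n\qquad\text{and}\qquad\mathcal T_\varepsilon\subset[0,C_\varepsilon n^{3/2}].$$

*(ii) If $\tau$ is uniform on $[0,T]$ and $T\to\infty$, then $\hat\theta-\theta=O_P(n^{-1/2}+T^{-1/2})$.*

*(iii) If $\tau$ is deterministic and $\tau/\sqrt n\to\infty$, then $\hat\theta-\theta=O_P(n^{-1/2}+n^{1/4}\tau^{-1/2})$.*

**Corollary 4.2.** *Assume only (M1)–(M3) and (D1). Let $k=0$, and let $X_0$ be an arbitrary feasible configuration $x_0$. Then (i) holds after adding $C_\varepsilon\log(2+\#x_0)$ to both bounds. Parts (ii) and (iii) hold if $\log(2+\#x_0)$ is $o(T)$ or $o(\tau)$, respectively.*

Order-preserving dynamics need less time.

**Theorem 4.3.** *In Theorem 4.1, suppose also that $k=0$, $|t|\le\kappa$, $\lambda\delta$ is increasing in $x$, $\delta$ is decreasing in $x$, and $f_0$ is monotone in $x$. Then, for $n\ge C_\varepsilon$,*
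$$|\mathcal T_\varepsilon|\le C_\varepsilon\sqrt n\qquad\text{and}\qquad\mathcal T_\varepsilon\subset[0,C_\varepsilon n].$$
*The rates in (ii) and (iii) improve to $n^{-1/2}+T^{-1}$ and $n^{-1/2}+\sqrt n/\tau$.*

An example is the attractive area-interaction process grown from the empty state by Barker dynamics.

The next result shows that both rates in Theorem 4.1 are minimax up to logarithms.

**Theorem 4.4.** *Let $d=2$, let $W$ be a square, and let $R$ and $\kappa$ be large enough. Consider either of the following cases:*

*(a) $\tau$ is uniform on $[0,T]$, where $T\to\infty$ and $T\le n/\log^5n$, and $r_n=T^{-1/2}/\log^2n$;*

*(b) $\tau$ is deterministic, $\sqrt n\le\tau\le n^{3/2}/\log^8n$, and $r_n=n^{1/4}\tau^{-1/2}/\log^4n$.*

*There are one-parameter models $(H,t)$ such that every, possibly randomized, estimator $\tilde\theta$ based on $(X_\tau,\tau)$ satisfies*
$$\liminf_{n\to\infty}\ \sup\ \mathrm P(|\tilde\theta-\theta|\ge r_n)\ge\tfrac12.$$
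*The supremum is over parameters, dynamics and initial laws satisfying (M1)–(M3) and (D1)–(D3).*

The last result involves no additional moves.

**Theorem 4.5.** *Let $d=2$, let $W$ be a square, and let $R$ and $\kappa$ be large enough. Each statement below holds for some sequence of one-parameter models and initial laws satisfying the assumptions of Theorem 4.3, under Barker dynamics with $b=\rho$.*

*(i) Along a sequence $n\to\infty$, we have $\sqrt n\,|\hat\theta-\theta|\to\infty$ in probability for every choice of ages $\tau\le\sqrt n/\log^5n$.*

*(ii) Let $T\to\infty$ with $\log T=o(\sqrt n)$ be given. For every choice of ages $\tau\le T$, the maximum likelihood estimate of the Gibbs model satisfies*
$$\mathrm P\big(|\hat\theta_{\rm ML}-\theta|\ge c/\log^2T\big)\to1.$$

**Remark 4.6** (Sharpness). Take $T=n/\log^5n$ or $\tau=n^{3/2}/\log^9n$ in Theorem 4.4. Then no estimator is $\sqrt n$-consistent, while $\hat\Sigma=O_P(1)$. Hence the exponents $1$ and $3/2$ in Theorem 4.1(i) cannot be lowered. Theorem 4.5(i) does the same for the exponent $1/2$ in Theorem 4.3.

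**Remark 4.7** (What is not proved). The examples are inhomogeneous and depend on $n$, and those of Theorem 4.4 use a non-local kernel $k$. For general models with $k=0$, we only place the worst-case exponent of $|\mathcal T_\varepsilon|$ between $1/2$ and $1$. We do not claim that the bound on the last bad age in Theorem 4.3 is sharp.

**Remark 4.8** (Simulation). Barker dynamics started from $O(n)$ points makes $O(n)$ proposals per unit time on average. By Corollary 4.2, a run stopped at a uniform time reproduces the limit law of $\zeta$ once the number of proposals is large compared with $n^2$. This holds uniformly in the parameter and the starting pattern, whether or not the chain has converged. It says nothing about statistics, such as the intensity, whose limits depend on the phase.

## 5 Models with a long memory

A *box* is an $\ell\times\ell$ square of cells, with $\ell$ odd. Put $\sigma_i=1$ if cell $i$ is occupied and $\sigma_i=-1$ otherwise, and let $M=\sum_i\sigma_i$. Write $j\sim i$ for neighbouring cells of the same box. For $u$ in cell $i$ define
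$$H_{\rm hard}(u,x)=\mathbf 1(\sigma_i=-1)\exp\Big(2\beta\sum_{j\sim i}\sigma_j\Big),$$
$$H_{\rm soft}(u,x)=z\exp\Big\{\mathbf 1(\sigma_i=-1)\Big(2\beta\sum_{j\sim i}\sigma_j-8\beta\Big)\Big\},\qquad e^z-1=e^{8\beta}.$$
A hard box has at most one point per cell. The function $H_{\rm soft}$ is increasing in $x$. In both cases, integrating out the positions shows that $\sigma$ has the Ising law, proportional to $\exp(\beta\sum_{i\sim j}\sigma_i\sigma_j)$, where each edge is counted once.

We use a classical bottleneck estimate (compare Schonmann, 1987; Thomas, 1989).

**Lemma 5.1.** *If $\beta$ is a large enough constant, then $\pi(|M|\le\ell^2/2)\le2e^{-\ell/8}$ for all large $\ell$.*

We fix such a $\beta$. Appendix C.2 shows that a soft box stays away from equilibrium until time $e^{\ell/10}$. For a single box filling $W$ this time is $e^{\sqrt n/10}$. Yet by Theorem 4.3 the confidence intervals are accurate at every age beyond $C_\varepsilon n$.

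## Appendices

## A Proof of Proposition 3.1

### A.1 Three lemmas on innovations

Let $\lambda(y,Y)$ equal $\lambda(u,X)$ for the data label and $\rho$ for the dummy label. Integrals over $y$ include a sum over the two labels. Put
$$\Xi(h)=\sum_{y\in Y}h(y,Y\setminus y),\qquad I(h)=\Xi(h)-\int h(y,Y)\lambda(y,Y)\,\mathrm dy.$$
The dummy part of $I(h)$ is centred, by Mecke's formula given $X$. In the data part we may average $h$ over $D$. Therefore
$$|\mathrm EI(h)|\le C\Delta\qquad\text{if }|h|\le C(1+|t|).\tag{A.1}$$
For every function $\Phi(Y)$, the definitions give
$$I(h)\,\Phi=I(h\Phi)+\Xi(h\nabla\Phi).\tag{A.2}$$

Call $h(y,Y)$ *tame* if it depends on $Y$ only within a fixed distance of $y$, and is bounded by a fixed polynomial in the number of points within that distance. Products of tame functions are tame. If $h$ is tame, then so are $\nabla I(h)$ and $\nabla\Xi(h)$. Summing over cells and using the moment bound gives
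$$\mathrm E\,\Xi(|h|)+\mathrm E\int|h|\lambda\,\mathrm dy\le Cn.\tag{A.3}$$

**Lemma A.1.** *Let $h$ be tame. If $|h|\le C(1+|t|)$, then $\mathrm E|I(h)|\le C'(\sqrt n+\Delta)$. Without this bound, $\mathrm E|I(h)|=o(n)$ whenever $\Delta=o(n)$.*

*Proof.* We may take $h$ scalar. Write $I=I(h)$ and $\Phi=I/\sqrt{n+I^2}$. Then $|\Phi|\le1$, $|\nabla\Phi|\le|\nabla I|/\sqrt n$ and $I\Phi\ge|I|-\sqrt n$. The first claim follows from (A.1)–(A.3).

For the second, apply the first to $h\mathbf 1(|h|\le K)$. The remainder is at most $h^2/K$ and contributes at most $Cn/K$ by (A.3). Let $n\to\infty$ and then $K\to\infty$. ∎

**Lemma A.2.** *Let $h$ and $a$ be tame and vector-valued, with $|h|\le C(1+|t|)$. Put*
$$Z=I(h)/\sqrt n,\qquad V=V(h)=\Xi\big(h\,\nabla I(h)^\top\big)/n,\qquad A=\Xi(a)/n.$$
*If $\Delta=o(\sqrt n)$, then $(Z,V,A)$ is tight, and each of its limits in distribution satisfies*
$$\mathrm E[e^{i\xi^\top Z}\mid V,A]=e^{-\xi^\top V\xi/2}.$$
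*In particular, the symmetric part of the limiting $V$ is positive semidefinite.*

*Proof.* The three variables are bounded in $L^1$, by Lemma A.1 and (A.3). Let $\Phi=\varphi(Z,V,A)$ with $\varphi$ smooth and compactly supported. The functions $\sqrt n\,\nabla Z$, $n\nabla V$ and $n\nabla A$ are tame. Taylor's formula at $Y$ therefore gives
$$\Phi(Y)-\Phi(Y\setminus y)=n^{-1/2}\,\nabla_yI(h)(Y\setminus y)^\top\partial_z\varphi(Z,V,A)+\text{remainder},$$
where $n$ times the remainder is bounded by a tame function. By (A.1)–(A.3),
$$\mathrm E[Z\varphi(Z,V,A)]=\mathrm E[V\partial_z\varphi(Z,V,A)]+O\big((1+\Delta)/\sqrt n\big).$$
Every limit satisfies this identity without error. The limiting $Z$ is integrable, so the identity extends to $\varphi=e^{i\xi^\top z}\chi(V,A)$ with $\chi$ smooth and compactly supported. Hence the conditional characteristic function $\psi$ satisfies $\partial_\xi\psi=-V\xi\,\psi$. Integration along rays gives the formula, and $|\psi|\le1$ gives the last claim. ∎

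**Lemma A.3.** *Let $B\subset W$. Let $F$ be bounded, with mean zero under the Gibbs conditional law in $B$ for every feasible configuration outside $B$. Then $F(X)=I(h)$ for a test function with $|h(u,x)|\le\mathbf 1_B(u)e^{\kappa|B|}\|F\|_\infty$. If $F$ depends only on the points within distance $R$ of $B$, so does $h$.*

*Proof.* With $N=\#(x\cap B)$, define
$$G(x)=\sum_{j\ge0}\frac{N!}{(N+j)!}\int_{B^j}\frac{(Fq)(x\cup\{u_1,\dots,u_j\})}{q(x)}\,\mathrm du_1\cdots\mathrm du_j.$$
Put $h(u,x)=\mathbf 1_B(u)G(x\cup u)/(N+1)$ if $x\cup u$ is feasible, and $h=0$ otherwise. The bound follows from (M2), and locality from (M1). Shifting the index gives $\int h\lambda\,\mathrm du=G(x)-F(x)$. If $N\ge1$, then $\sum_{u\in x}h(u,x\setminus u)=G(x)$. If $N=0$, this sum vanishes, and so does $G(x)$, because $F$ is conditionally centred. ∎

### A.2 Rate of convergence

Assume $\Delta=o(n)$. We first show that, with probability tending to one,
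$$\Gamma:=\frac1n\int_Wtt^\top\lambda^2\,\mathrm du\ \ge\ cI_p.\tag{A.4}$$
Let $B_j^+$ be the part of $W$ within distance $R$ of $B_j$, and put
$$F_j=\mathbf 1\{X\cap(B_j^+\setminus B_j)=\emptyset\}\int_{B_j}tt^\top\lambda^2\,\mathrm du.$$
These matrices are uniformly bounded, and $n\Gamma\ge\sum_jF_j$. Let $\bar F_j$ be the Gibbs conditional mean of $F_j$ given $X\setminus B_j^+$.

Under that conditional law, $B_j^+\setminus B_j$ is empty with probability at least $e^{-\kappa|B_j^+|}$. On this event the pattern in $B_j$ has the law appearing in (M3). Hence $\sum_j\bar F_j\ge cnI_p$. The sets $B_j^+$ have bounded overlap, so by Lemma A.3 the sum $\sum_j(F_j-\bar F_j)$ is the innovation of a tame function. It is $o_P(n)$ by Lemma A.1, which proves (A.4).

Lemma A.1 also gives
$$S(\theta)=\frac1n\int_W\frac{\rho\lambda}{\lambda+\rho}\,tt^\top\mathrm du+o_P(1).$$
The first term is at least $c\Gamma$. The derivatives in $\vartheta$ of the summands of $S$ and of (3.1) have tame bounds, uniformly in $\vartheta$. Thus both matrices are Lipschitz in the parameter, with constant $O_P(1)$.

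Finally, $\int h_\theta\lambda\,\mathrm dy=0$, since the two labels cancel. So $U(Y;\theta)=I(h_\theta)=O_P(\sqrt n+\Delta)$. By concavity, with probability tending to one, $\hat\theta$ exists, is unique and satisfies $|\hat\theta-\theta|\le C|U(Y;\theta)|/n$. Since $\hat G=O_P(1)$ by (A.3), part (i) follows.

### A.3 Asymptotic normality

Write $h_\theta=h_1+h_0$, where $h_1$ is supported on the data label and $h_0$ on the dummy label. Neither function depends on $D$, so
$$nV(h_\theta)=nV(h_1)+\Xi(h_0h_0^\top)+\Xi\big(h_1\nabla I(h_0)^\top\big).$$
The last term is the innovation, on the dummy label, of the tame function
$$v\mapsto\sum_{u\in X}h_1(u,X\setminus u)\,\nabla_uh_0(v,X\setminus u)^\top.$$
It is therefore $o_P(n)$. The middle term is at least $cn\Gamma$ up to $o_P(n)$, by Lemma A.1. By Lemma A.2, the symmetric part of $V(h_1)$ is asymptotically positive semidefinite. Hence the symmetric part of $V(h_\theta)$ is at least $cI_p$ with probability tending to one.

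By Section A.2, $\hat G$ differs from this symmetric part by $o_P(1)$, and
$$\sqrt n(\hat\theta-\theta)=S(\theta)^{-1}I(h_\theta)/\sqrt n+o_P(1).$$
Lemma A.2 with $h=h_\theta$ and $A=S(\theta)$ shows that every subsequential limit of $\zeta$ is standard normal. This proves (ii).

### A.4 The covariance estimate of BCRW

Let $a(y,y',Y)$ be tame in both points and vanish when they are more than $R$ apart. Two applications of Lemma A.1 give
$$\sum_{y\ne y'}a(y,y',Y\setminus\{y,y'\})=\iint a(y,y',Y)\,\lambda(y,Y\cup y')\lambda(y',Y)\,\mathrm dy\,\mathrm dy'+o_P(n).$$
Put $w=\rho t/(\lambda+\rho)$, $w_u=w(u,X)$, $\lambda_u=\lambda(u,X)$ and $\lambda_{uv}=\lambda_u\lambda(v,X\cup u)$. Up to $o_P(n)$, the matrix $nV(h_\theta)$ then equals
$$\int ww^\top\lambda(1+\lambda/\rho)\,\mathrm du+\iint\big\{(w_u+\nabla_vw_u)\nabla_uw_v^\top\lambda_{uv}-w_u\nabla_u(w_v\lambda_v)^\top\lambda_u\big\}\mathrm du\,\mathrm dv.$$
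The second integrand simplifies to
$$w_uw_v^\top(\lambda_u\lambda_v-\lambda_{uv})+\nabla_vw_u\nabla_uw_v^\top\lambda_{uv}.$$
The matrix $\hat G_1+\hat G_2^{\rm p}$ of BCRW equals $S(\hat\theta)+\hat A_2+\hat A_3$, with $\hat A_2,\hat A_3$ given by their (4.12) and (4.13). Under the condition in (iii), its summands and their derivatives in $\vartheta$ have tame bounds near $\theta$. Replacing $\hat\theta$ by $\theta$ and sums by integrals produces the same three terms. The two estimates thus differ by $o_P(1)$, which proves (iii). ∎

## B Proofs of the upper bounds

Let $\Delta_s$ be the value of $\Delta$ for $X_s$. Proposition 3.1 holds along arbitrary sequences of models and laws. Arguing by contradiction, for each $\varepsilon$ there are $\eta>0$ and $n_0$ such that
$$\mathcal T_\varepsilon\subset\{s:\Delta_s>\eta\sqrt n\}\qquad(n\ge n_0).\tag{B.1}$$
At a uniform age we have $\Delta\le T^{-1}\int_0^T\Delta_s\,\mathrm ds$.

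### B.1 Proof of Theorem 4.1

By (B.1) and Proposition 3.1, it suffices to prove
$$\int_0^\infty\Delta_s^2\,\mathrm ds\le Cn^2\qquad\text{and}\qquad\Delta_s^2\le Cn^{5/2}/s.\tag{B.2}$$

By symmetry, $X_s$ has density $f_s=P_sf_0$. Put $g_s=1+f_s$, so that $1\le g_s\le1+e^{\kappa n}$ and $\mathrm E_\pi g_s=2$. The total jump rate has all moments under $\pi$. Hence bounded functions lie in the domain of $\mathcal L$ in each $L^r(\pi)$, $r<\infty$. The Dirichlet form $\mathcal E(F,G)=-\mathrm E_\pi[G\,\mathcal LF]$ is
$$\mathrm E_\pi\int\nabla_uF\,\nabla_uG\,\lambda\delta\,\mathrm du+\frac12\iint\{F(x')-F(x)\}\{G(x')-G(x)\}\,\pi(\mathrm dx)k(x,\mathrm dx').$$
We write $\mathcal E(F)=\mathcal E(F,F)$.

*Step 1. Reduction to entropy production.* By the GNZ formula for $\pi$, the innovation of $X_s$ has mean $\mathrm E_\pi\int h\,\nabla_uf_s\,\lambda\,\mathrm du$. Hence
$$\Delta_s=\mathrm E_\pi\int(1+|t|)\,|\nabla_ug_s|\,\lambda\,\mathrm du.\tag{B.3}$$
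Factor $\nabla_ug_s$ as a difference of squares. The Cauchy–Schwarz inequality gives
$$\Delta_s^2\le2\kappa\,\mathcal E(\sqrt{g_s})\ \mathrm E_\pi\int(1+|t|)^2\{g_s(X)+g_s(X\cup u)\}\lambda\,\mathrm du.$$
By the GNZ formula, the contribution of $f_s(X\cup u)$ to the last expectation is $\mathrm E\sum_{u\in X_s}\{1+|t(u,X_s\setminus u)|\}^2$, which is $O(n)$ by (D3). The other contributions are $O(n)$ because $(1+|t|)^2\lambda$ is bounded. Since $4(\sqrt a-\sqrt{a'})^2\le(a-a')\log(a/a')$, we get
$$\Delta_s^2\le Cn\,\mathcal E(g_s,\log g_s).\tag{B.4}$$

*Step 2. Integration over ages.* The function $\mathrm E_\pi[g_s\log g_s]$ lies in $[0,Cn]$ and has derivative $-\mathcal E(g_s,\log g_s)$. Integrating (B.4) gives the first bound in (B.2).

*Step 3. A prescribed age.* We use the theorem of Liskevich and Perelmuter (1995). For $1<r<\infty$, a symmetric Markov semigroup extends to an analytic semigroup of contractions on $L^r$ in the sector
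$$|\arg z|<\arcsin\big(2\sqrt{r-1}/r\big).$$
Cauchy's estimate on the largest disc about $s$ in this sector yields
$$\|\mathcal LP_s\|_{r\to r}\le\frac{r}{2s\sqrt{r-1}}.$$
Choose $r=1+1/n$. Then $\|g_0\|_r^r\le2(1+e^{\kappa n})^{1/n}\le C$, and so
$$\|\mathcal Lg_s\|_{1+1/n}\le C\sqrt n/s.\tag{B.5}$$
Consequently $\mathcal E(g_s,\log g_s)\le\|\mathcal Lg_s\|_1\|\log g_s\|_\infty\le Cn^{3/2}/s$. With (B.4), this is the second bound in (B.2). ∎

### B.2 Proof of Corollary 4.2

Propose births at rate $\kappa^2$ per unit volume and accept them with probability $\lambda\delta/\kappa^2$. Give each initial or proposed point an independent exponential clock of rate $1/\kappa$. A living point dies when its clock rings, and also at the additional rate $\delta-1/\kappa$. The proposed points whose clocks have not rung by time $s$ form a Poisson process $\Pi_s$ of intensity at most $\kappa^3$.

Let $\Omega_0$ be the event that all initial clocks have rung by time $s_0$ and that $\sum_Q\#(\Pi_{s_0}\cap Q)^2\le Cn$. For $C$ large, Chebyshev's inequality gives
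$$\mathrm P(\Omega_0^c)\le\#x_0\,e^{-s_0/\kappa}+C/n.$$
Suppose this is below $1/2$, and condition on $\Omega_0$. The dynamics after $s_0$ is unchanged. Moreover $X_s\subset\Pi_s$ for $s\ge s_0$, which gives (D3) with a larger constant.

The same inclusion bounds the Janossy density of $X_{s_0}$ at $x$ by $2\kappa^{3\#x}$. This density vanishes unless $x$ is feasible and $\sum_Q\#(x\cap Q)^2\le Cn$. For such $x$, (M1) gives $q(x)\ge e^{-C'n}$. The Janossy density of $\pi$ is at least $e^{-\kappa n}q(x)$. Thus (D2) holds at time $s_0$, with a larger constant.

Now apply Theorem 4.1 from time $s_0$. For (i), take $s_0=C_\varepsilon\log(2+\#x_0)$. For (ii) and (iii), take $s_0=o(T)$ or $s_0=o(\tau)$ with $s_0/\log(2+\#x_0)\to\infty$. ∎

### B.3 Proof of Theorem 4.3

Couple two copies of the process so that they make the same jumps at the largest possible rate. The conditions on the rates imply that inclusion is preserved. Hence $f_s=P_sf_0$ is monotone in the same direction as $f_0$, a fact also used for spin systems by Peres and Winkler (2013). By (B.3),
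$$\Delta_s\le C\Big|\mathrm E_\pi\int\nabla_uf_s\,\lambda\delta\,\mathrm du\Big|=C\big|\mathrm E_\pi[\#X\cdot\mathcal Lf_s]\big|=C\Big|\frac{\mathrm d}{\mathrm ds}\mathrm E\,\#X_s\Big|.$$
The derivative has constant sign, so (D3) gives $\int_0^\infty\Delta_s\,\mathrm ds\le Cn$.

By (M2) we have $\mathrm E_\pi e^{\#X}\le e^{e\kappa n}$, and therefore $\|\#X\|_{n+1}\le Cn$. Hölder's inequality and (B.5) give $\Delta_s\le Cn^{3/2}/s$. All the claims now follow from (B.1) and Proposition 3.1. ∎

## C Proofs of the lower bounds

### C.1 Proof of Lemma 5.1

A contour $\gamma$ is a connected component of the set of dual edges separating unequal spins in the box. There are at most $\ell^2C^j$ contours of length $j$. Erasing contours shows that a given family of them is present with probability at most $\exp(-2\beta\sum|\gamma|)$. For large $\beta$, a contour of length at least $\ell/2$ therefore occurs with probability at most $e^{-\ell}$.

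A shorter contour can be erased by flipping at most $|\gamma|^2$ spins inside its bounding rectangle. Erasing all contours leaves a constant configuration. So if all contours are short, $|M|\le\ell^2/2$ implies $\sum|\gamma|^2\ge\ell^2/4$. Expanding the product over the short contours present gives, for large $\beta$,
$$\mathrm E\prod_\gamma e^{|\gamma|^2/\ell}\le\prod_{|\gamma|<\ell/2}\big\{1+e^{-2\beta|\gamma|}(e^{|\gamma|^2/\ell}-1)\big\}\le\exp\Big(\ell\sum_{j\ge1}C^jj^2e^{(1-2\beta)j}\Big)\le e^{\ell/8}.$$
Markov's inequality completes the proof. ∎

### C.2 Proof of Theorem 4.5

Fill $W$ as far as possible with soft boxes, and put $H=0$ on any remaining cells. In the boxes, let $t(u,x)$ indicate that the cell of $u$ is empty, and take $\theta=0$. The sufficient statistic is the number of occupied cells.

Start the boxes independently, each with density $1-M/\ell^2$ relative to its equilibrium. They remain independent, and each has density at most $2$ at all times. The assumptions of Theorem 4.3 hold, with single cells as the cubes in (M3).

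For one box, put $\phi(s)=\mathrm E_\pi[M\,P_sM]$. By the spectral theorem $\phi$ is convex and decreasing, and
$$\mathrm EM(X_s)=-\phi(s)/\ell^2.\tag{C.1}$$

*Step 1. Bounds on $\phi$.* Let $\chi=\operatorname{sign}M$. Lemma 5.1 gives $\mathcal E(\chi)\le C\ell^2e^{-\ell/8}$. Since $\|\chi-P_{s/2}\chi\|_2^2\le s\,\mathcal E(\chi)$, for large $\ell$ we have
$$\phi(s)^{1/2}\ge\mathrm E_\pi[M\,P_{s/2}\chi]\ge\mathrm E_\pi|M|-\ell^2\sqrt{s\,\mathcal E(\chi)}\ge\ell^2/3\qquad(s\le e^{\ell/10}).\tag{C.2}$$
On the other hand, Lemma A.3 writes $M=I(h)$ with $|h|\le e^{C\ell^2}$. The GNZ formula and the spectral theorem give
$$\phi(s)=\mathrm E_\pi\int h\,\nabla_uP_sM\,\lambda\,\mathrm du\le e^{C\ell^2}\mathcal E(P_sM)^{1/2}\le e^{C\ell^2}\ell^2s^{-1/2}.$$
So $\phi$ falls from at least $\ell^4/9$ to below $1$ over $O(\ell^2)$ doublings of time. There is thus $s_*\ge e^{\ell/10}$ with $\phi(s_*)-\phi(2s_*)\ge c\ell^2$. By convexity,
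$$|\phi'(s)|\ge c\ell^2/s_*\qquad(s\le s_*).\tag{C.3}$$

*Step 2. Proof of (i).* Let $\ell\to\infty$, and choose the side $\sqrt n$ to be a multiple of $\ell$ of order $s_*\ell^4$. Then $\ell=O(\log n)$, so eventually $s_*\ge\sqrt n/\log^5n$.

Since $b=\rho$, the conditional mean $\mathrm E[U\mid X]$ is $-\mathcal L$ applied to the number of occupied cells. By (C.1) and (C.3), at each age $s\le s_*$,
$$|\mathrm EU(Y;0)|=\frac{n}{2\ell^4}\,|\phi'(s)|\ge c\sqrt n\,\ell^2.$$
Independence of the boxes gives $\operatorname{Var}U(Y;0)\le Cn\ell^2$. Also $|U(Y;0)|\le|\hat\theta|\,\#Y$, and $\#Y=O_P(n)$. Hence $\sqrt n|\hat\theta|\to\infty$ in probability.

*Step 3. Proof of (ii).* Let $\ell$ be the least odd integer above $10\log T$. The number of boxes tends to infinity. By (C.1), (C.2) and Chebyshev's inequality, the average $\bar M$ over the boxes is below $-\ell^2/10$ with probability tending to one.

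The likelihood equation is $\mathrm E_\vartheta M=\bar M$. Its left side vanishes at $\vartheta=0$ and has derivative $\frac12\operatorname{Var}_\vartheta M\le\ell^4/2$. Therefore $|\hat\theta_{\rm ML}|\ge1/(5\ell^2)$. ∎

### C.3 Proof of Theorem 4.4

The boxes will store free energy, which the moves $k$ spend on displacing the rest of the pattern. In case (b), part of it first runs a clock that delays the spending until the time of observation. The trade-off between the precision of a clock and its cost is familiar from Barato and Seifert (2015).

*Step 1. The model.* Choose an odd $\ell$ of order $\log n$ with $2e^{-\ell/8}\le n^{-10}$. Place at least $cn/\log^2n$ hard boxes in one half of $W$, with $t=0$ on them. Call the other cells *free*. On a free cell, $H=t=1$ if it is empty, and $H=t=0$ otherwise.

Under $\pi$ the free cells are occupied independently, with probability $\alpha=e^\theta/(1+e^\theta)$. We take $\alpha$ near $1/2$ and use Barker rates with $b=1$, under which each free cell relaxes at rate one. Conditions (M1)–(M3) and (D3) hold.

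For small $a\ge0$, occupy the free cells independently with probability $\alpha+a$, at uniform positions. Let $\nu_a$ be this law, conditioned on the number of occupied cells exceeding its mean by at most $\sqrt n\log n$. The conditioning changes the law by $o(1)$ in total variation. The binomial likelihood ratio shows that the density $\psi_a$ of $\nu_a$ with respect to equilibrium satisfies
$$\log\psi_a\le C(na^2+\log^2n).\tag{C.4}$$

*Step 2. The moves.* In case (a) put $L=T$ and $J_0=0$. In case (b) put $L=\tau\log^3n/\sqrt n$ and $J_0=\lceil n/\log^5n\rceil$. In both cases $L\to\infty$ and $L\le n/\log^5n$.

Let $\eta=c_0/(\sqrt L\log n)$ and $a\in[0,\eta]$. Form disjoint groups of boxes, numbered consecutively, as follows.

| Groups | Boxes per group, $m_j$ | Rate $\omega_j$ | Shift $a_j$ |
|---|---|---|---|
| First $J_0$ (ticks) | $\lceil C_0\log^2n\rceil$ | $J_0/(\tau-L)$ | $0$ |
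| Next $\lceil2L\rceil$ (kicks) | $\lceil C_0(n\eta^2+\log^2n)\rceil$ | $1$ | $a$ |

Given $C_0$, there are enough boxes if $c_0$ is small and $n$ is large.

A group is *fresh* if all its boxes have $M>0$, and *spent* otherwise. Under $\pi$, group $j$ is fresh with probability $2^{-m_j}$. Let $E_j$ be the event that the groups before $j$ are spent and all the others are fresh. The kernel $k$ has two kinds of jumps for each group $j$.

- From $E_j$, at rate $\omega_j$, resample group $j$ from equilibrium conditioned to be spent, and resample the free cells from $\nu_{a_j}$.
- From $E_{j+1}$, at rate $\omega_j\psi_{a_j}/(2^{m_j}-1)$, resample group $j$ from equilibrium conditioned to be fresh, and resample the free cells from equilibrium.

The law $\pi$ is a product over the boxes and the free cells, and $\pi(E_{j+1})/\pi(E_j)=2^{m_j}-1$. The two jumps are therefore in detailed balance, and (D1) holds. Since $\omega_j\le n$, by (C.4) we can fix $C_0$ so that all the backward rates are at most $n^{-10}$. Start from $\pi(\cdot\mid E_1)$, whose density is at most $2^n$.

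*Step 3. The law of the snapshot.* Consider the modified process in which backward jumps are suppressed, as are births and deaths that change the sign of $M$ in a box. Its forward jumps have independent exponential waiting times. Given these times and the signs, each box is always in equilibrium conditioned on its sign. By Lemma 5.1, suppressed transitions occur at expected rate $O(n^{-9})$. The two processes can thus be coupled to agree up to time $n^2$ with probability $1-o(1)$, and we may work with the modified one.

In case (b), the time of the last tick has mean $\tau-L$ and standard deviation at most $\tau/\sqrt{J_0}=o(L)$. So in both cases, with probability tending to one, the last $k$-jump before $\tau$ is a kick, and the time $v$ since that kick is $O_P(1)$.

The joint law of $\tau$, the jump times and the boxes does not depend on $(\theta,a)$. Condition on these variables. Up to $o(1)$ in total variation, the free cells are then occupied independently, at uniform positions, with probability
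$$\alpha+ae^{-v}.$$

*Step 4. Two hypotheses.* Let $a$ be uniform on $[0,\eta]$. Let $\alpha$ be either $1/2$ or $1/2+\eta'$, where $\eta'=L^{-1/2}/\log^2n=o(\eta)$. Given $v$, the two laws of $\alpha+ae^{-v}$ are at total variation distance at most $e^v\eta'/\eta$. Hence the distance between the two mixture laws of $(X_\tau,\tau)$ tends to zero.

The corresponding values of $\theta$ differ by at least $4\eta'$, and $\eta'\ge r_n$. Under one of the two mixtures, any estimator therefore errs by at least $r_n$ with probability at least $1/2-o(1)$. The supremum over $a$ is at least the average, which proves the theorem. ∎
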